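# A Short Proof That Language-Free Constraint Acquisition Is NP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

The problem LANGUAGE-FREE ACQ asks whether given solutions and non-solutions can be classified correctly by a constraint network that uses at most $k$ relations, each of arity at most $r$. Bessiere, Carbonnel and Himeur proved that it is NP-complete, even when $k=r=1$. In this paper we give a simpler proof of their theorem. Our reduction has one positive example, the identity permutation, and its negative examples are cycles.

## 1 Introduction

Constraint programming solves a combinatorial problem once it has been modelled as a network of constraints. Constraint acquisition aims at deriving this model from examples. Systems such as CONACQ [Bessiere *et al.*, 2017] and MODELSEEKER [Beldiceanu and Simonis, 2012] choose their constraints from a language that is fixed beforehand.

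Bessiere, Carbonnel and Himeur proposed to learn the language as well [Bessiere *et al.*, 2023]. Their Theorem 1 states that the resulting decision problem, LANGUAGE-FREE ACQ, is NP-complete, even for a single unary relation. Their reduction starts from SAT. It creates a variable and a value for each literal, adds a padding value, and uses four families of examples. Three families force the unknown relation to encode a truth assignment, and the fourth tests the clauses. We know of no other proof of this theorem.

The objective of this paper is to prove the same theorem with neither a padding value nor a gadget for each variable. We use one set for both the variables and the values, so that an example is a map from this set to itself. When the identity is the only positive example, acquiring a network over one unary relation amounts to finding a subset that no negative example maps into itself. When the negative examples are cycles, this is SET SPLITTING. The same observation also gives a short reduction directly from SAT.

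Several ingredients come from earlier work. Splitting problems are a classical source of hardness in learning, used for disjunctions of two monomials [Pitt and Valiant, 1988] and for three-node neural networks [Blum and Rivest, 1988]. Like us, these authors create one example for each set to be split. That the invariant sets of a permutation are the unions of its cycles is a textbook fact. Our argument for membership in NP is essentially that of [Bessiere *et al.*, 2023]. Our contribution is the encoding that proves hardness.

Section 2 gives the definitions and Section 3 contains the entire proof. Section 4, which is not needed for the theorem, presents the reduction from SAT and a consequence for restricted training sets. Section 5 concludes.

## 2 Background

### 2.1 Constraint Programming

We follow the notation of [Bessiere *et al.*, 2023]. A *vocabulary* $\langle X,D\rangle$ consists of finite sets of variables and of values, and an *assignment* is a map $A:X\to D$. A *constraint* $\langle R,S\rangle$ consists of a relation $R\subseteq D^q$ and a *scope* $S\in X^q$, where $q\geq 1$ is the *arity*.¹ We write $A[S]$ for the tuple of values that $A$ gives to $S$. The constraint is *satisfied* by $A$ when $A[S]\in R$, and *violated* otherwise.

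**Definition 1** (Constraint network). *A constraint network on $\langle X,D\rangle$ is a set of constraints on this vocabulary. It accepts the assignments that satisfy all its constraints and rejects the others.*

A *language* is a set of relations over $D$. Its *size* is the number of its relations, and its *arity* is the largest of their arities. A network is *over* a language if it uses only relations from that language.

¹ Allowing arity 0 changes nothing below. Our reductions always produce a positive example, and in a network that accepts it, every constraint of arity 0 is identically true and can be deleted.

### 2.2 Constraint Acquisition

A *training set* $E$ on $\langle X,D\rangle$ consists of two sets of assignments, the *positive examples* $E^+$ and the *negative examples* $E^-$. The vocabulary and the examples are listed explicitly. A network is *consistent* with $E$ if it accepts all of $E^+$ and rejects all of $E^-$.

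### 2.3 Set Splitting

A set $U$ *splits* a set $H$ if $H$ has an element in $U$ and an element outside $U$. Given a finite set $V$ and a family $\mathcal H$ of nonempty subsets of $V$, SET SPLITTING asks whether some $U\subseteq V$ splits every member of $\mathcal H$. This problem, also called hypergraph 2-colouring, is NP-complete [Lovász, 1973]. It remains so when all members of $\mathcal H$ have at most three elements [Garey and Johnson, 1979, problem SP4].

## 3 Language Acquisition

The following problem and theorem are due to [Bessiere *et al.*, 2023].

**Definition 2** (LANGUAGE-FREE ACQ). *The input is a training set $E$ and natural numbers $k$ and $r$. The question is whether $E$ has a consistent network over some language of size at most $k$ and arity at most $r$.*

**Theorem 1.** LANGUAGE-FREE ACQ *is NP-complete, and remains so when $k=r=1$.*

*Proof.* We begin with membership in NP, for $k$ and $r$ given in the input. Any nonempty network is equivalent to a single constraint whose scope lists $X$, so we may assume $r\leq |X|$. Given a consistent network within the bounds $k$ and $r$, keep only one violated constraint for each negative example. Then keep in each relation only its tuples of the form $A[S]$, with $A\in E^+$ and $S$ a remaining scope. The network is still consistent and within the bounds. It has at most $|E^-|$ constraints, each with at most $|E^+|\cdot|E^-|$ tuples. It is therefore a certificate of polynomial size, and it can be checked in polynomial time.

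For hardness, let $(V,\mathcal H)$ be an instance of SET SPLITTING. For a nonempty set $H=\{h_1,\dots,h_t\}\subseteq V$, listed in any order, let $\sigma_H:V\to V$ be the cycle
$$h_1\mapsto h_2\mapsto\cdots\mapsto h_t\mapsto h_1,$$
which fixes all other elements. A cycle steps out of a set $U$ exactly when it visits both $U$ and its complement. Hence
$$\sigma_H(U)\not\subseteq U \iff U \text{ splits } H. \tag{1}$$

We construct, in polynomial time, the instance with $k=r=1$ and
$$X=D=V,\qquad E^+=\{\mathrm{id}_V\},\qquad E^-=\{\sigma_H\mid H\in\mathcal H\}.$$

A network with at most one relation, of arity 1, imposes some $R\subseteq V$ on each variable of some set $U\subseteq V$, possibly empty. It accepts $A$ iff $A(U)\subseteq R$. It is thus consistent with $E$ iff
$$U\subseteq R\quad\text{and}\quad A(U)\not\subseteq R\ \text{ for all } A\in E^-. \tag{2}$$
Shrinking $R$ to $U$ preserves (2), so we may take $R=U$. Consequently, a consistent network with $k=r=1$ exists iff
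$$\text{some } U\subseteq V \text{ satisfies } A(U)\not\subseteq U \text{ for all } A\in E^-. \tag{3}$$
By (1), this says that some $U$ splits every member of $\mathcal H$. $\square$

For example, the sets $\{1,2,3\}$ and $\{3,4\}$ give the positive example $(1,2,3,4)$ and the negative examples $(2,3,1,4)$ and $(1,2,4,3)$. The splitting set $\{1,3\}$ becomes the network that requires variables 1 and 3 to take values in $\{1,3\}$.

## 4 Analysis of the Reduction

In this section we show that the simplification does not depend on starting from SET SPLITTING, and we examine the hard instances that the proof produces.

### 4.1 Starting from Boolean Satisfiability

Criterion (3) was derived from $X=D=V$ and $E^+=\{\mathrm{id}_V\}$ alone, so it holds for any negative examples. It can therefore express SAT directly.

Take a set of clauses on Boolean variables $W$, and discard those that contain a variable with both signs. Let $V=W\cup\{\top,\bot\}$, where $\top$ and $\bot$ are new elements. The negative examples, computable in polynomial time, are:

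- the map $\tau$ that sends $\top$ to $\bot$ and fixes all other elements;
- for each clause $Z$, with unnegated variables $P$ and negated variables $Q$, the product $\pi_Z$ of the disjoint cycles $\sigma_{P\cup\{\bot\}}$ and $\sigma_{Q\cup\{\top\}}$.

We have $\tau(U)\not\subseteq U$ iff $\top\in U$ and $\bot\notin U$. Such sets $U$ correspond bijectively to truth assignments, a variable being true iff it lies in $U$. For such a set, (1) shows that $\pi_Z(U)\not\subseteq U$ iff $U$ splits $P\cup\{\bot\}$ or $Q\cup\{\top\}$. This means that some variable of $P$ is true or some variable of $Q$ is false. Hence (3) holds iff the clauses are satisfiable.

For $n$ Boolean variables and $m$ clauses, this reduction uses one positive example and at most $m+1$ negative examples. The original reduction uses $n+1$ and $n+m$, respectively.

### 4.2 Training Sets with One Positive Example

Non-solutions are often obtained by altering a few values of a solution. The proof of Theorem 1 shows that three alterations of a single solution already make acquisition hard. Two do not, unless P = NP.

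**Proposition 1.** *Restrict* LANGUAGE-FREE ACQ *to $k=r=1$ and to training sets with exactly one positive example, from which every negative example differs on at most $d$ variables. This problem is NP-complete for $d=3$ and solvable in polynomial time for $d=2$.*

*Proof.* The cycle $\sigma_H$ differs from the identity on at most $|H|$ variables. The case $d=3$ therefore follows by applying the proof of Theorem 1 to sets with at most three elements.

For $d=2$, we use Boolean variables from the model of [Bessiere *et al.*, 2023]: $s_x$ says that variable $x$ is constrained, and $f_a$ says that the relation forbids value $a$. The positive example $B$ is accepted iff $\neg s_x\vee\neg f_{B(x)}$ holds for all $x\in X$. Given these clauses, a negative example $A$ is rejected iff
$$\bigvee_{x\,:\,A(x)\neq B(x)}\big(s_x\wedge f_{A(x)}\big).$$
This disjunction has at most two terms. By distributivity, it is equivalent to at most four clauses of at most two literals each. We obtain an instance of 2-SAT, which is solvable in linear time [Aspvall *et al.*, 1979]. $\square$

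## 5 Conclusion

We gave a short proof that LANGUAGE-FREE ACQ is NP-complete even when $k=r=1$. With the identity as the only positive example, the choice of a relation and the choice of its scopes reduce to the choice of one set. Rejecting a cycle then means splitting its elements. The proof also shows that hardness needs only one positive example, with negative examples that differ from it on at most three variables.
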